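# Learning from Experience When Switching Is Costly

Claude

*Autonomous unpublished manuscript*

## Abstract

Index strategies reduce a forward-looking consumer's learning problem to one small problem per brand, provided that each brand is indexable. Lin, Zhang and Hauser (2015) proved indexability when utility shocks are independent over time and switching is free. They left the case of switching costs open. We prove that, with independent and identically distributed shocks, the problem is indexable for every switching cost and every discount factor.

We then add a persistent shock that follows a finite Markov chain with transition matrix $H$, and ask when indexability holds for all quality models and all utility values of the chain's states. If the transient shock is continuous with full support and finite mean, we obtain two exact answers. For a given switching cost $c>0$, indexability holds at every discount factor if and only if $\chi H^2\le H$ entrywise. Here $\chi$ is the largest fraction of repeat purchases that the switching cost would deter. It equals $1-e^{-c/\sigma}$ for Gumbel shocks of scale $\sigma$, and $1$ for normal shocks. For a given discount factor $\delta$, indexability holds at every switching cost if and only if $\delta\max_y\sum_z[\delta H^2(y,z)-H(y,z)]^+\le(1-\delta)^2$.

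Keywords: *experiential learning, switching costs, persistent shocks, index strategies, restless bandit problems, indexability*.

## 1. Introduction and Motivation

Picture a dog owner who is considering a new brand of food. One bag will tell her something about how well the brand suits her dog. Changing foods is a nuisance, however, so once she has switched she will tend to stay. Prices also move, and a brand that is expensive this month is likely to be expensive next month. She must decide whether to try the brand and also when to try it.

Lin, Zhang and Hauser (2015), hereafter LZH, proposed that consumers handle learning problems by scoring each brand separately and buying the brand with the best score. The score is Whittle's (1988) index, the fixed reward that would just persuade the consumer to pass up the brand. The score is meaningful only under *indexability*: a consumer who passes up the brand for one reward must also pass it up for any larger reward. The main theorem of LZH, their Proposition 1, establishes this property for Bayesian learning with utility shocks. It assumes that the shocks are independent and identically distributed (i.i.d.) and that switching is free. Their §9 asks whether indexability survives switching costs.

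We answer that question and determine how much persistence in the shocks can be tolerated. We ask (1) whether switching costs alone can destroy indexability, (2) what condition ensures indexability when shocks are also persistent, (3) where the exact limits lie, and (4) what the limits mean for common empirical specifications.

The answer to #1 is no, for every discount factor (Proposition 1). We address #2 with an explicit inequality that involves the discount factor, the switching cost, the distribution of the transient shock, and the transition matrix of a finite-state persistent shock (Proposition 2). The inequality does not involve the prior or the learning process.

Our main result, Proposition 3, addresses #3. For continuous transient shocks with full support, it gives one necessary and sufficient condition for a fixed switching cost and all discount factors, and another for a fixed discount factor and all switching costs. These conditions characterize when indexability is *guaranteed*, whatever the quality model and whatever utility attaches to each market state. A particular specification may be indexable when they fail.

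For #4, suppose that the market state is retained with probability $\rho\in(0,1)$ and is otherwise redrawn. With Gumbel shocks of scale $\sigma$, indexability is guaranteed at all discount factors exactly when $c\le\sigma\ln(1+1/\rho)$. With normal shocks, no positive switching cost admits such a guarantee.

We begin with the model and the earlier work. We then treat i.i.d. shocks, persistent shocks, and examples, and finish with two extensions. The longer proofs are in the appendices.

## 2. Forward-Looking Experiential Learning with Switching Costs

A consumer buys one of $J$ brands on each occasion $t=0,1,\dots$ and discounts utility by $\delta\in(0,1)$. An index strategy evaluates one brand at a time, so we omit the brand subscript. The utility from buying the brand is

$$u_t=q_t+\xi(y_t)+\epsilon_t-c\,(1-\ell_t).\tag{1}$$

The first component is *quality*. Given an unknown parameter $\theta$, the draws $q_t$ are i.i.d., and the consumer sees a draw only after buying. Her belief $s$ about $\theta$ changes according to a Bayesian updating kernel $P$ when she buys, and stays fixed otherwise. Write $m(s)=\mathbb E[q\mid s]$ and $M(s)=\mathbb E[|q|\mid s]$. We assume $M(s)<\infty$ for every belief. Iterated expectations give $PM=M$. No conjugacy is required.

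The second component is a *persistent shock*. The market state $y_t$ is a Markov chain on a finite set $Y$ with transition matrix $H$. The function $\xi:Y\to\mathbb R$ gives the utility of the price or promotion in each state.

The third component is a *transient shock*. The $\epsilon_t$ are i.i.d., with $\mathbb E|\epsilon|<\infty$ and survival function $\bar F(a)=\Pr(\epsilon>a)$. They can include any i.i.d. observable shocks. We call $\epsilon$ *regular* if its distribution is continuous and has support $\mathbb R$. Gumbel and normal shocks are regular. We need regularity only for necessity results.

The last component is a *switching cost*. The indicator $\ell_t$ equals one if the brand was bought on the previous occasion. A negative $c$ represents variety seeking.

The two shock processes are independent of each other and of quality, and purchases do not affect them. The consumer knows their laws and sees $(y_t,\epsilon_t)$ before choosing. A *specification* is a choice of quality distributions, prior, and function $\xi$. The canonical problem of LZH is the case $|Y|=1$, $c=0$.

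In the single-brand sub-problem, the consumer receives a fixed reward $\lambda$ whenever she does not buy. Subtracting $\lambda/(1-\delta)$ from total utility turns this reward into a charge of $\lambda$ per purchase. Let $U_{\ell,\lambda}(s,y)$ be her optimal value before she sees the current transient shock, and let $\varphi(a)=\mathbb E(a+\epsilon)^+$. With $P$ acting on $s$ and $H$ acting on $y$, the Bellman equations are

$$
\begin{aligned}
B_\lambda&=m+\xi-\lambda+\delta PHU_{1,\lambda},\\
g_\lambda&=B_\lambda-\delta HU_{0,\lambda},\\
U_{\ell,\lambda}&=\delta HU_{0,\lambda}+\varphi\big(g_\lambda-c(1-\ell)\big).
\end{aligned}\tag{2}
$$

Here $B_\lambda$ is the value of buying and $g_\lambda$ is the advantage of buying over waiting. Both exclude the current transient shock and the current switching cost. Waiting is optimal on the set

$$S(\lambda)=\{(s,y,\epsilon,\ell):g_\lambda(s,y)+\epsilon-c(1-\ell)\le0\}.$$

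**Definition** (Whittle 1988). *The brand is indexable if $S(\lambda)\subseteq S(\lambda')$ whenever $\lambda<\lambda'$. Its index is $W(s,y,\epsilon,\ell)=\min\{\lambda:(s,y,\epsilon,\ell)\in S(\lambda)\}$.*

The minimum is finite and attained. Indeed, $g_\lambda$ is continuous in $\lambda$, and $g_\lambda+\lambda$ is bounded in $\lambda$ because $U_{\ell,\lambda}$ differs from $(-\lambda)^+/(1-\delta)$ by at most $(M(s)+\max|\xi|+|c|+\mathbb E|\epsilon|)/(1-\delta)$.

We say that the advantage *falls at rate at least* $\gamma$ if $g_\lambda-g_{\lambda'}\ge\gamma(\lambda'-\lambda)$ at every state, for all $\lambda<\lambda'$. Any rate $\gamma\ge0$ implies indexability.

## 3. Related Literatures

### 3.1. Learning, Inertia, and Price Dynamics

The learning model descends from Erdem and Keane (1996). Both of the features that we add are familiar in empirical work. Dubé, Hitsch and Rossi (2010) document state dependence in brand choice, Osborne (2011) estimates learning and switching costs jointly, and Erdem, Imai and Keane (2003) model consumers who forecast serially correlated prices.

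### 3.2. Bandit Problems with Switching Costs or Shocks

With neither shocks nor switching costs, an index strategy is optimal (Gittins and Jones 1974). With switching costs, no index strategy is optimal in general (Banks and Sundaram 1994), although separate indices for continuing and for switching partly characterize optimal behavior (Asawa and Teneketzis 1996). Glazebrook, Ruiz-Hernandez and Kirkbride (2006) and Niño-Mora (2008) establish indexability with switching costs when there are no utility shocks. LZH establish it with i.i.d. shocks when there are no switching costs.

Related indexable models include bandits with intermittently available or repairable arms (Dayanik, Powell and Yamazaki 2008) and learning problems in which the risky arm depreciates when unused (Fryer and Harms 2018). To our knowledge, no earlier result gives a necessary and sufficient condition on the shock process in a learning model with switching costs.

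### 3.3. General Conditions for Indexability

Niño-Mora (2023) surveys general methods. The closest to ours is that of Akbarzadeh and Mahajan (2022). Their Proposition 2 shows that a bandit with finitely or countably many states and active transition matrix $P_1$ is indexable if

$$\sum_{x''}\,[\delta P_1(x',x'')-P_1(x,x'')]^+\le(1-\delta)^2/\delta\quad\text{for all states }x,x'.$$

When two beliefs have disjoint sets of successors, as is usual in learning models, this requires $\delta\le1/2$. Our condition for a fixed discount factor has the same constant and shares their comparison of acting now with acting later. It compares only the one-step and two-step laws of the market state, so it can hold at any discount factor. We also prove that it is necessary.

We borrow three other devices. The rate at which the advantage falls is the marginal work of Niño-Mora (2001). Induction on the number of remaining purchases is standard in optimal multiple stopping (Carmona and Touzi 2008). Our counterexamples use conclusive news, as in Keller, Rady and Cripps (2005).

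## 4. An Index Strategy When Shocks Are Transient

The case $|Y|=1$ is the model of LZH with a switching cost added. It has a short solution, which also shows what persistence will disturb.

**Proposition 1.** *If $|Y|=1$, the brand is indexable for every specification, every switching cost, and every discount factor. The advantage falls at rate at least $1-\delta$.*

*Proof.* Equation 2 gives $(1-\delta)U_{0,\lambda}=\varphi(g_\lambda-c)$, so

$$g_\lambda+\frac{\delta}{1-\delta}\,\varphi(g_\lambda-c)=B_\lambda .$$

Because $\varphi$ is nondecreasing and 1-Lipschitz, the left side is a strictly increasing function of $g_\lambda$ with slope at most $1/(1-\delta)$. The right side falls in $\lambda$ at rate at least one, because $U_{1,\lambda}$ is nonincreasing in $\lambda$. ∎

With transient shocks, waiting postpones the consequences of a purchase without changing them. With persistent shocks, waiting can move the consumer's period of loyalty into a more favorable market. A later trial may then lead to *more* purchases than an immediate trial. A higher charge per purchase falls more heavily on the later trial and can push her to buy now.

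## 5. An Index Strategy When Shocks Are Persistent

### 5.1. One Quantity Controls the Risk of a Reversal

A consumer who buys now in market state $y$ makes her first repeat-purchase decision in state $z$ with probability $H(y,z)$. If she waits one occasion and then buys, the probability is $H^2(y,z)$.

Suppose that in state $z$ she repurchases when $\epsilon>a$. She does so with probability $\bar F(a)$. With probability $\bar F(a)-\bar F(a+c)$ she repurchases although she would not have switched to the brand. These two probabilities enter

$$k_{yz}(a)=\delta H^2(y,z)\big[\bar F(a)-\bar F(a+c)\big]-H(y,z)\bar F(a),
\qquad
\Lambda=\max_{y}\sum_{z}\sup_{a\in\mathbb R}k_{yz}(a).\tag{3}$$

Each supremum is nonnegative, since $k_{yz}(a)\to0$ as $a\to\infty$. Appendices A–C prove the following proposition.

**Proposition 2.** *Fix $H$, the law of $\epsilon$, $c$, and $\delta$.*

*(1) If $\delta\Lambda\le(1-\delta)^2$, then every specification is indexable. The advantage falls at rate at least*
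$$\gamma=1-\delta-\frac{\delta\Lambda}{1-\delta}.$$

*(2) If $\epsilon$ is regular, $c>0$, and $\delta\Lambda>1-\delta$, then some specification is not indexable. It can be chosen so that quality takes two values and is revealed by one purchase.*

If $c\le0$, then $\Lambda=0$. Variety seeking is therefore compatible with any persistence and any discount factor.

### 5.2. The Limits of Indexability Are Exact

For $c>0$, define

$$\chi=\sup_{a:\,\bar F(a)>0}\frac{\bar F(a)-\bar F(a+c)}{\bar F(a)}.\tag{4}$$

This is the largest fraction of repeat purchases that would be lost if the buyer had to pay the switching cost. For a given discount factor, define

$$\omega=\max_y\sum_z\big[\delta H^2(y,z)-H(y,z)\big]^+.\tag{5}$$

Appendix D proves our main result.

**Proposition 3.** *Fix $H$ and a regular transient shock.*

*(1) Fix $c>0$. The brand is indexable for every specification and every $\delta\in(0,1)$ if and only if*
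$$\chi H^2(y,z)\le H(y,z)\quad\text{for all }y,z.\tag{6}$$
*If (6) holds, the advantage falls at rate at least $1-\delta$. If it fails, then for every $\delta$ sufficiently close to one, some specification with a two-point prior is not indexable.*

*(2) Fix $\delta\in(0,1)$. The brand is indexable for every specification and every $c$ if and only if*
$$\delta\omega\le(1-\delta)^2.\tag{7}$$
*If (7) fails, then for every sufficiently large $c$, some specification with a three-point prior is not indexable.*

*The sufficiency of (6) and (7) does not require regularity.*

If $H^2=H$, both conditions hold for all $c$ and $\delta$. This covers i.i.d. market states and permanent ones, and it contains Proposition 1 of LZH.

### 5.3. The Switching Cost Enters the Index in a Simple Way

**Proposition 4.** *Suppose that $c\ge0$ and $\delta\Lambda<(1-\delta)^2$. Then $W(s,y,\epsilon,0)=W(s,y,\epsilon-c,1)$, and*
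$$(1-\delta)\,c\;\le\;W(s,y,\epsilon,1)-W(s,y,\epsilon,0)\;\le\;c/\gamma .$$

*Proof.* The advantage falls at rate at least $\gamma>0$ and, by (A1) in Appendix A, at rate at most $1/(1-\delta)$. Hence $W$ is the unique solution of $g_W(s,y)=c(1-\ell)-\epsilon$. Both statements follow. ∎

The consumer needs only one index function for each brand. She scores a brand that she did not buy last time as if its transient shock were lower by $c$.

## 6. Examination of Common Specifications

Let $r$ be the minimum of $H(y,z)/H^2(y,z)$ over pairs with $H^2(y,z)>0$. The rows of $H$ and $H^2$ sum to one, so $r\le1$, with equality exactly when $H^2=H$. Condition (6) says that $\chi\le r$.

For Gumbel shocks of scale $\sigma$, we have $\bar F(a)=1-e^{-w}$ with $w$ proportional to $e^{-a/\sigma}$. Concavity of $1-e^{-w}$ gives $\bar F(a+c)\ge e^{-c/\sigma}\bar F(a)$, and the ratio $\bar F(a+c)/\bar F(a)$ tends to $e^{-c/\sigma}$ as $a\to\infty$. Thus $\chi=1-e^{-c/\sigma}$. For normal shocks the ratio tends to zero, so $\chi=1$.

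**Corollary.** *Let $c>0$. (1) With Gumbel shocks of scale $\sigma$, every specification is indexable at every discount factor if and only if $c\le-\sigma\ln(1-r)$, where the bound is infinite if $r=1$. (2) With normal shocks, every specification is indexable at every discount factor if and only if $H^2=H$.*

**Sticky prices.** Let $|Y|\ge2$. Suppose that the market state is retained with probability $\rho\in(0,1)$ and is otherwise redrawn from a distribution $\pi$ with full support. Then $H^2(y,z)=(1+\rho)H(y,z)$ for $y\ne z$, and $H^2(y,y)\le H(y,y)$. Hence $r=1/(1+\rho)$, and the Gumbel limit is $c\le\sigma\ln(1+1/\rho)$.

**Table 1. Largest switching cost that guarantees indexability at all discount factors (sticky prices, Gumbel shocks)**

| Persistence $\rho$ | 0 | 0.10 | 0.25 | 0.50 | 0.90 |
|---|---|---|---|---|---|
| Largest $c/\sigma$ (rounded) | $\infty$ | 2.40 | 1.61 | 1.10 | 0.75 |

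A switching cost of at most $\sigma\ln2$ is safe at every $\rho$. For the same chain,

$$\omega=(1-\rho)\,[\delta(1+\rho)-1]^+\,(1-\min_y\pi_y).$$

Take two equally likely states and $\delta=0.9$, the discount factor used by LZH. Condition (7) then holds exactly when $\rho\le(5-\sqrt{14})/9\approx0.14$ or $\rho\ge(5+\sqrt{14})/9\approx0.97$. Only intermediate persistence can cause a reversal.

**Promotions that never repeat.** Suppose that a promotion state $z$ cannot occur twice in a row but can recur after one occasion. Then $H(z,z)=0<H^2(z,z)$, so $r=0$. With any regular shock and any $c>0$, some specification is not indexable once $\delta$ is close enough to one.

## 7. Further Explorations

### 7.1. Risk Aversion and Costs That Depend on Time Away

Let $d\in\{1,2,\dots,\infty\}$ count the occasions since the brand was last bought. Replace Equation 1 by any measurable utility $u(q,y,\epsilon,d)$ such that $\sup_{y,d}|u(q,y,\epsilon,d)|$ has finite expectation under every belief. This allows risk aversion, as in §8.1 of LZH, and switching costs that grow with time away. We measure the fixed reward in utility units. An increasing transformation of that reward preserves indexability.

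**Proposition 5.** *If $\delta\omega\le(1-\delta)^2$, this model is indexable. In particular, with i.i.d. shocks it is indexable at every discount factor.*

The proof is in Appendix E. Because this class contains Equation 1, Proposition 3 shows that condition (7) is exact for the larger class as well when $\epsilon$ is regular.

### 7.2. A Given Price Process

The counterexamples behind Proposition 3 choose the function $\xi$. A researcher might hope that her own price process escapes them. If the discount factor and switching cost are unrestricted, the following proposition rules this out for every serially dependent, irreducible finite chain of shock values. The proof is in Appendix F.

**Proposition 6.** *Fix a regular transient shock, an irreducible matrix $H$ whose rows are not all equal, and a one-to-one function $\xi$. There is $\delta_0<1$ such that, for each $\delta\in(\delta_0,1)$ and all sufficiently large $c$, the brand is not indexable under some two-point prior.*

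## 8. Summary, Conclusions, and Future Research

The indexability theorem of LZH extends to arbitrary switching costs. When a finite-state persistent shock is also present, indexability depends on how much a one-occasion delay changes the market that a repeat buyer faces. For regular transient shocks, conditions (6) and (7) give the exact limits of the guarantee. Both can be checked before any dynamic program is solved.

Several questions remain. For a single fixed pair $(\delta,c)$, Proposition 2 does not decide the range $(1-\delta)^2<\delta\Lambda\le1-\delta$. Our counterexamples use discrete priors, and a larger region may be safe under normal learning. We do not treat loyalty that accumulates over many past purchases. Finally, our results concern the existence of the index. They do not bound the utility that an index strategy loses relative to the optimal multi-brand strategy.

## Appendix A. Identities for the Rate at Which the Advantage Falls

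Fix $\lambda<\lambda'$. For any quantity $f_\lambda$, write $[f]=(f_\lambda-f_{\lambda'})/(\lambda'-\lambda)$. Set

$$A_\ell=[U_\ell],\qquad T=[B],\qquad D=[g],\qquad R=I-\delta H .$$

Raising the charge from $\lambda$ to $\lambda'$ lowers the value of every strategy by an amount between $0$ and $(\lambda'-\lambda)/(1-\delta)$. Equation 2 gives $T=1+\delta PHA_1$ and $D=T-\delta HA_0$. Therefore

$$0\le A_\ell\le\frac1{1-\delta},\qquad 1\le T\le\frac1{1-\delta},\qquad |D|\le\frac1{1-\delta}.\tag{A1}$$

Let $g^{(v)}=(1-v)g_{\lambda'}+vg_\lambda$. Since $\varphi(a)-\varphi(a')=\int_{a'}^a\bar F(-t)\,dt$, Equation 2 also gives

$$A_\ell=\delta HA_0+p_\ell D,\qquad p_\ell=\int_0^1\bar F\big(c(1-\ell)-g^{(v)}\big)\,dv\in[0,1].\tag{A2}$$

It follows that $T-A_0=(1-p_0)D$. Writing $D=RT+\delta H(T-A_0)$, we obtain

$$D=RT+\delta H\big((1-p_0)D\big).\tag{A3}$$

The operators $P$ and $H$ act on different arguments, so applying $R$ to $T=1+\delta PHA_1$ gives

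$$RT=1-\delta+\delta P(H-\delta H^2)A_1.\tag{A4}$$

By (A2), $RA_0=p_0D$ and $A_1=A_0+(p_1-p_0)D$. Hence

$$(H-\delta H^2)A_1=HRA_1=H(p_1D)-\delta H^2\big((p_1-p_0)D\big).$$

Substituting the definitions of $p_0$ and $p_1$ gives

$$RT=1-\delta-\delta P\Gamma,\qquad
\Gamma(s,y)=\sum_zD(s,z)\int_0^1k_{yz}\big(-g^{(v)}(s,z)\big)\,dv .\tag{A5}$$

## Appendix B. Proof of Proposition 2(1)

Let a superscript $n$ refer to the problem in which at most $n$ further purchases are allowed. Then $U^0_\ell=0$. For $n\ge1$, Equation 2 holds with $U_1^{n-1}$ in its first line and with superscript $n$ everywhere else.

The derivations of Appendix A apply to these problems. In particular, (A1)–(A3) hold at each level $n\ge1$, with $T^1=1$, and (A5) becomes

$$RT^n=1-\delta-\delta P\Gamma^{n-1}\qquad(n\ge2).$$

By assumption $0\le\gamma\le1-\delta$. We show by induction that $RT^n\ge\gamma$ and $D^n\ge\gamma$.

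First, the bound on $RT^n$ implies the bound on $D^n$. The operator $Kf=\delta H((1-p_0^n)f)$ is positive and has norm at most $\delta$. Since $D^n$ is bounded, (A3) gives

$$D^n=\sum_{i\ge0}K^iRT^n\ge\gamma .$$

For $n=1$ we have $RT^1=1-\delta\ge\gamma$. Suppose that $D^{n-1}\ge\gamma$. Then $0\le D^{n-1}\le1/(1-\delta)$. Each supremum in (3) is nonnegative, so $\Gamma^{n-1}\le\Lambda/(1-\delta)$. Thus

$$RT^n\ge1-\delta-\frac{\delta\Lambda}{1-\delta}=\gamma,$$

which completes the induction.

It remains to remove the limit on purchases. Purchase number $n+1$ cannot occur before occasion $n$, and $\mathbb E M(s_t)=M(s)$ under every strategy. Stopping a strategy after its $n$th purchase therefore shows that

$$0\le U_{\ell,\lambda}-U^n_{\ell,\lambda}\le\frac{\delta^n}{1-\delta}\big(M(s)+\max|\xi|+|\lambda|+|c|+\mathbb E|\epsilon|\big).$$

Since $PM=M$, we have $g^n_\lambda\to g_\lambda$ pointwise, and likewise at $\lambda'$. Hence $D\ge\gamma$. ∎

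## Appendix C. Proof of Proposition 2(2)

All of our counterexamples use the following lemma. It converts a negative value of $RT$ into a failure of indexability by adding a small chance that the brand is excellent.

**Lemma.** *Let $\epsilon$ be regular and $c\ge0$. Suppose that quality takes finitely many values under a prior $s$, and that $RT(s,y_0)<0$ for some $y_0$ and some $\lambda<\lambda'$. Let $\tilde s$ be the prior under which, with probability $\tau$, quality always equals $L$, and otherwise quality follows $s$. For suitable $\tau\in(0,1)$ and $L$, the brand with prior $\tilde s$ is not indexable.*

*Proof.* Take $L$ larger than every quality value under $s$. Let $s_L$ be the belief that quality always equals $L$. The first purchase reveals which component of $\tilde s$ applies, so at both charges

$$B(\tilde s,\cdot)=(1-\tau)B(s,\cdot)+\tau B(s_L,\cdot).$$

By (A1), $RT(s_L,y_0)\le1/(1-\delta)$. We can therefore fix $\tau>0$ and $\beta>0$, independently of $L$, such that

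$$RT(\tilde s,y_0)\le(1-\tau)RT(s,y_0)+\frac{\tau}{1-\delta}\le-\beta .$$

Now let $L\to\infty$. Always buying gives a lower bound on $B(s_L,y)$, and summing absolute payoffs gives an upper bound. Together they show that $B(s_L,y)=L/(1-\delta)+O(1)$. Hence $B(\tilde s,y)=\tau L/(1-\delta)+O(1)$ at both charges.

At either charge, put $\bar B=\max_yB(\tilde s,y)$ and $\bar U=\max_yU_0(\tilde s,y)$. For large $L$, $\bar B\ge0$. Equation 2 gives $\bar U\le\max\{\delta\bar U,\bar B\}+\mathbb E|\epsilon|$, so $\bar U\le\bar B+\mathbb E|\epsilon|/(1-\delta)$. Consequently

$$g(\tilde s,y)\ge B(\tilde s,y)-\delta\bar U\ge\tau L-O(1)\to\infty .$$

By (A2), $p_0(\tilde s,y)\to1$ for every $y$. By (A1) and (A3), $D(\tilde s,y_0)<0$ for large $L$. That is, $g_\lambda(\tilde s,y_0)<g_{\lambda'}(\tilde s,y_0)$.

For every $\epsilon$ in a nonempty open interval, which has positive probability,

$$g_\lambda(\tilde s,y_0)+\epsilon-c<0<g_{\lambda'}(\tilde s,y_0)+\epsilon-c .$$

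The state $(\tilde s,y_0,\epsilon,0)$ belongs to $S(\lambda)$ but not to $S(\lambda')$. ∎

*Proof of Proposition 2(2).* Let $y_0$ attain the maximum in (3). Each supremum there is nonnegative and $\delta\Lambda>1-\delta$. We can thus choose real numbers $a_z$ such that $k_z=k_{y_0z}(a_z)$ satisfy

$$\delta\sum_z\Big(k_z^+-\frac{k_z^-}{1-\delta}\Big)>1-\delta,\tag{C1}$$

where $k^-=\max\{-k,0\}$.

Let quality be known to equal zero, so that $P$ is the identity. Put $g^*(z)=-a_z$ and

$$\xi=g^*-\delta H\big(\varphi(g^*)-\varphi(g^*-c)\big).$$

The vectors $U_0=R^{-1}\varphi(g^*-c)$ and $U_1=\delta HU_0+\varphi(g^*)$ solve Equation 2 at $\lambda=0$, with $g_0=g^*$. The Bellman equations have a unique solution, so these are the optimal values.

Take $\lambda=0$ and $\lambda'>0$. By (A2),

$$D=1+\delta H(A_1-A_0)=1+\delta H\big((p_1-p_0)D\big).$$

Since $0\le p_1-p_0\le1$, iteration gives $1\le D\le1/(1-\delta)$.

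As $\lambda'\downarrow0$, (A1) shows that $g^{(v)}\to g^*$ uniformly in $v$. Because $\bar F$ is continuous, the integral in (A5) for the pair $(y_0,z)$ tends to $k_z$. Therefore

$$\limsup_{\lambda'\downarrow0}RT(y_0)\le1-\delta-\delta\sum_z\Big(k_z^+-\frac{k_z^-}{1-\delta}\Big)<0$$

by (C1). The Lemma gives a non-indexable specification in which quality is always $0$ or always $L$. ∎

## Appendix D. Proof of Proposition 3

**Sufficiency.** For $c>0$, (4) gives $k_{yz}(a)\le\bar F(a)\,[\delta\chi H^2(y,z)-H(y,z)]$. Since $\chi\le1$,

$$\Lambda\le\max_y\sum_z[\delta\chi H^2(y,z)-H(y,z)]^+\le\omega .$$

For $c\le0$ we have $\Lambda=0$. Thus (6) implies $\Lambda=0$, and (7) implies $\delta\Lambda\le(1-\delta)^2$. Apply Proposition 2(1).

**Necessity in part (1).** If (6) fails at $(y,z)$, some $a$ satisfies

$$H^2(y,z)[\bar F(a)-\bar F(a+c)]-H(y,z)\bar F(a)>0 .$$

Hence $\liminf_{\delta\uparrow1}\Lambda>0$, and $\delta\Lambda>1-\delta$ for all $\delta$ near one. Apply Proposition 2(2).

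**Necessity in part (2).** Suppose that $\delta\omega>(1-\delta)^2$. Let $y_0$ attain the maximum in (5), and let

$$C=\{z:\delta H^2(y_0,z)>H(y_0,z)\}.$$

We construct a problem in which the consumer makes her second purchase only if the market state is in $C$, and then almost always stays with the brand.

*Step 1: a problem with no transient shock.* Temporarily set $\epsilon\equiv0$. Let $w=2$ on $C$ and $w=-2$ off $C$. Choose

$$\xi=Rw,\qquad c=3,\qquad\lambda=0,\qquad\lambda'=1-\delta .$$

Then $|\xi|<4$. In this step, $\mu$ denotes either of the two charges.

Let $\alpha>0$ be small, and put $K=5/((1-\delta)\alpha^2)$. With prior probability $1-\alpha$ the brand is sound, and every draw equals $5$. With prior probability $\alpha$ it is faulty, and each draw equals $5$ with probability $\alpha$ and $-K$ otherwise.

Let $s_n$ be the belief after $n$ draws that all equal $5$. Under $s_n$ the brand is faulty with probability $\pi_n=\alpha^{n+1}/(1-\alpha+\alpha^{n+1})$, and $m(s_n)=5-\pi_n(1-\alpha)(5+K)$. As $\alpha\to0$,

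$$m(s_1)\to5-\frac5{1-\delta},\qquad m(s_2)\to5 .$$

Moreover, a purchase moves $s_0$ to $s_1$, and $s_1$ to $s_2$, with probability tending to one.

Quality never exceeds $5$, and $5+\xi-\mu>0$. At every belief, therefore,

$$0\le U_{1,\mu}\le V_\mu:=R^{-1}(5+\xi-\mu)=w+\frac{5-\mu}{1-\delta}.$$

Always buying gives $U_{1,\mu}(s_2,\cdot)\ge R^{-1}(m(s_2)+\xi-\mu)$. Hence $U_{1,\mu}(s_2,\cdot)\to V_\mu$, and

$$B_\mu(s_1,\cdot)\to5-\frac5{1-\delta}+\xi-\mu+\delta HV_\mu=w-\frac{\mu}{1-\delta}.$$

This limit is below $c=3$. For small $\alpha$, the unique solution of $U_0=\max\{\delta HU_0,B-c\}$ at $s_1$ is thus $U_0=0$, and $U_1=B^+$ at $s_1$.

On $C$, the limit of $B_\mu(s_1,\cdot)$ is $2$ at $\lambda$ and $1$ at $\lambda'$. Off $C$, it is negative at both charges. It follows that $A_1(s_1,\cdot)\to\mathbf 1_C/(1-\delta)$. By the bounds (A1), $PA_1(s_0,\cdot)$ has the same limit. Equation (A4) now gives

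$$RT(s_0,y_0)\to1-\delta-\frac{\delta\omega}{1-\delta}<0 .$$

Fix $\alpha$ small enough that $RT(s_0,y_0)<0$.

*Step 2: restoring the transient shock.* Multiply quality, $\xi$, $c$, $\lambda$, and $\lambda'$ by $Z>0$, and add the given shock $\epsilon$ without rescaling it.

Adding $\epsilon$ changes the value of every strategy by at most $\mathbb E|\epsilon|/(1-\delta)$. In the problem without $\epsilon$, conditioning on its draws is mere randomization and cannot raise the optimal value. The new optimal values therefore differ from $Z$ times the old ones by at most $\mathbb E|\epsilon|/(1-\delta)$.

The gap between the two charges is now $Z(1-\delta)$, so $A_1$ changes uniformly by $O(1/Z)$. By (A4), $RT(s_0,y_0)<0$ for all large $Z$, that is, for all large $c=3Z$. The Lemma adds a third type and gives a non-indexable specification. ∎

## Appendix E. Proof of Proposition 5

Let $P_1$ and $P_0$ be the transition kernels on $(s,y,\epsilon,d)$ after buying and waiting. Let $\bar u$ be the expected utility of buying. The integrability assumption makes the optimal value $V_\lambda$ finite. The advantage of buying is

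$$G_\lambda=\bar u-\lambda+\delta P_1V_\lambda-\delta P_0V_\lambda,$$

and $V_\lambda=\bar u-\lambda+\delta P_1V_\lambda+G_\lambda^-$.

Use the bracket notation of Appendix A, now with $A=[V]$, $D=[G]$, and $T=1+\delta P_1A$. As before, $0\le A\le1/(1-\delta)$, and $D=T-\delta P_0A$ is bounded. The map $x\mapsto x^-$ is nonincreasing and 1-Lipschitz, so $T-A=\nu D$ for some measurable $\nu$ with values in $[0,1]$. Therefore

$$D=T-\delta P_0T+\delta P_0(\nu D).\tag{E1}$$

A purchase resets $d$ to one. Thus $T=1+\delta PH\bar A$, where $\bar A(s,y)=\mathbb E\,A(s,y,\epsilon,1)$. In particular, $T$ depends only on $(s,y)$, and $P_0T=HT$. Hence

$$T-\delta P_0T=1-\delta+\delta P(H-\delta H^2)\bar A\ge1-\delta-\frac{\delta\omega}{1-\delta}\ge0 .$$

The operator $f\mapsto\delta P_0(\nu f)$ is positive with norm at most $\delta$, so iterating (E1) gives $D\ge0$. With i.i.d. shocks, $H^2=H$ and $\omega=0$. ∎

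## Appendix F. Proof of Proposition 6

Let quality be known to equal zero.

*Step 1: large switching costs.* For $c\ge0$, the value $B_\lambda$ is bounded above uniformly in $c$, and $g_\lambda\le B_\lambda$. Hence $U_{0,\lambda}=R^{-1}\varphi(g_\lambda-c)\to0$ as $c\to\infty$. By Equation 2, $|U_{1,\lambda}-\varphi(B_\lambda)|\le\delta HU_{0,\lambda}\to0$. Thus $B_\lambda$ converges to the unique solution $f_{\delta,\lambda}$ of the contraction equation

$$f=\xi-\lambda+\delta H\varphi(f).\tag{F1}$$

If $Rf_{\delta,\lambda}(y)<Rf_{\delta,\lambda'}(y)$ for some $y$ and some $\lambda<\lambda'$, then $RT(y)<0$ for all large $c$. The Lemma then supplies a two-point prior that is not indexable.

So if the proposition is false, there is a sequence $\delta\uparrow1$ along which

$$Rf_{\delta,\lambda}\ge Rf_{\delta,\lambda'}\quad\text{for all }\lambda<\lambda'.\tag{F2}$$

We show that (F2) forces the rows of $H$ to be equal.

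*Step 2: the undiscounted limit.* Let $\pi>0$ be the stationary distribution of $H$. Put

$$\lambda^*=\pi\xi+\mathbb E\epsilon,\qquad\psi(a)=\varphi(a)-a-\mathbb E\epsilon=\mathbb E(a+\epsilon)^- .$$

By regularity, $\psi$ is a continuous, strictly decreasing bijection from $\mathbb R$ onto $(0,\infty)$. Because $\varphi$ is nonnegative and nondecreasing, iteration of (F1) shows that $f_{\delta,\lambda}$ is nondecreasing in $\delta$ and nonincreasing in $\lambda$.

Fix $\lambda>\lambda^*$. If one coordinate of $f_{\delta,\lambda}$ tended to infinity as $\delta\uparrow1$, then (F1) and irreducibility would make all coordinates do so. But multiplying (F1) by $\pi$ would then give

$$(1-\delta)\pi f_{\delta,\lambda}=\pi\xi-\lambda+\delta\mathbb E\epsilon+\delta\pi\psi(f_{\delta,\lambda})\to\lambda^*-\lambda<0,$$

a contradiction. Hence $f_{\delta,\lambda}$ increases to a finite limit $f_\lambda$, which satisfies

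$$f_\lambda=\xi-\lambda+H\varphi(f_\lambda).\tag{F3}$$

*Step 3: the limit is a translate of $\xi$.* By (F2), $(I-H)(f_\lambda-f_{\lambda'})\ge0$ for $\lambda^*<\lambda<\lambda'$. This vector has $\pi$-average zero, so it vanishes. Irreducibility implies that $f_\lambda-f_{\lambda'}$ is constant on $Y$.

As $\lambda'\to\infty$, monotonicity keeps $H\varphi(f_{\lambda'})$ bounded. By (F3), $f_{\lambda'}\to-\infty$, and therefore $f_{\lambda'}+\lambda'-\xi=H\varphi(f_{\lambda'})\to0$. The vector $f_\lambda-\xi$ differs from this vanishing vector by a constant. Hence $f_\lambda=\xi+b(\lambda)$ for a scalar $b(\lambda)$.

*Step 4: the rows are equal.* Equation (F3) now says that

$$H\varphi\big(\xi+b(\lambda)\big)=b(\lambda)+\lambda$$

is constant on $Y$. Multiplying by $\pi$ gives $\pi\psi(\xi+b(\lambda))=\lambda-\lambda^*$. As $\lambda$ ranges over $(\lambda^*,\infty)$, the number $b(\lambda)$ therefore ranges over all of $\mathbb R$.

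Thus, for every real $b$, the expectation $\mathbb E[(b+\xi(y_1)+\epsilon)^+\mid y_0=y]$ does not depend on $y$. Differentiating in $b$ shows that the conditional law of $\xi(y_1)+\epsilon$ does not depend on $y$.

The characteristic function of $\epsilon$ is nonzero near the origin. The functions $t\mapsto\sum_zH(y,z)e^{it\xi(z)}$, for $y\in Y$, therefore agree near the origin. They are entire, so they agree everywhere. Since $\xi$ is one-to-one, the rows of $H$ are equal, contrary to assumption. ∎

## References

Akbarzadeh, N. and A. Mahajan. 2022. Conditions for indexability of restless bandits and an $O(K^3)$ algorithm to compute Whittle index. *Advances in Applied Probability*, 54 (4), 1164–1192.

Asawa, M. and D. Teneketzis. 1996. Multi-armed bandits with switching penalties. *IEEE Transactions on Automatic Control*, 41 (3), 328–348.

Banks, J. S. and R. K. Sundaram. 1994. Switching costs and the Gittins index. *Econometrica*, 62 (3), 687–694.

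Carmona, R. and N. Touzi. 2008. Optimal multiple stopping and valuation of swing options. *Mathematical Finance*, 18 (2), 239–268.

Dayanik, S., W. Powell, and K. Yamazaki. 2008. Index policies for discounted bandit problems with availability constraints. *Advances in Applied Probability*, 40 (2), 377–400.

Dubé, J.-P., G. J. Hitsch, and P. E. Rossi. 2010. State dependence and alternative explanations for consumer inertia. *RAND Journal of Economics*, 41 (3), 417–445.

Erdem, T., S. Imai, and M. P. Keane. 2003. Brand and quantity choice dynamics under price uncertainty. *Quantitative Marketing and Economics*, 1 (1), 5–64.

Erdem, T. and M. P. Keane. 1996. Decision-making under uncertainty: capturing dynamic brand choice processes in turbulent consumer goods markets. *Marketing Science*, 15 (1), 1–20.

Fryer, R. and P. Harms. 2018. Two-armed restless bandits with imperfect information: stochastic control and indexability. *Mathematics of Operations Research*, 43 (2), 399–427.

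Gittins, J. and D. Jones. 1974. A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics*, North-Holland, Amsterdam, 241–266.

Glazebrook, K., D. Ruiz-Hernandez, and C. Kirkbride. 2006. Some indexable families of restless bandit problems. *Advances in Applied Probability*, 38 (3), 643–672.

Keller, G., S. Rady, and M. Cripps. 2005. Strategic experimentation with exponential bandits. *Econometrica*, 73 (1), 39–68.

Lin, S., J. Zhang, and J. R. Hauser. 2015. Learning from experience, simply. *Marketing Science*, 34 (1), 1–19.

Niño-Mora, J. 2001. Restless bandits, partial conservation laws and indexability. *Advances in Applied Probability*, 33 (1), 76–98.

Niño-Mora, J. 2008. A faster index algorithm and a computational study for bandits with switching costs. *INFORMS Journal on Computing*, 20 (2), 255–269.

Niño-Mora, J. 2023. Markovian restless bandits and index policies: a review. *Mathematics*, 11 (7), 1639.

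Osborne, M. 2011. Consumer learning, switching costs, and heterogeneity: a structural examination. *Quantitative Marketing and Economics*, 9 (1), 25–70.

Whittle, P. 1988. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability*, 25A, 287–298.
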